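\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\OT}{\mathrm{OT}_c}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bmu}{\boldsymbol\mu}

\title{How far is a ranking by almost stochastic dominance from an exact one?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"uller and Wiesel compute the best parameter $\gamma$ of almost stochastic dominance from a one-sided optimal transport cost. For two laws on $\R^d$, this cost equals the Wasserstein distance by which they must be moved to make the dominance exact. We determine what becomes of this identity for $n\ge2$ laws indexed by a partially ordered set. We bound the distance to an exactly ordered family by a weighted sum of pairwise transport costs, with weights that count saturated chains. For $d\ge2$ and every finite index set, we construct examples showing that none of the weights can be lowered. In particular, removing a single violated comparison can cost of order $3^{n/6}$ times its size in the plane, whereas the factor is $1$ on the line.

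For $n$ laws on the unit cube in a fixed dimension $d\ge2$, the worst-case perturbation needed to make all relations of $\gamma$-almost stochastic dominance exact has order $\min\{3^{n/6}\gamma,\sqrt\gamma\}$. On the unit interval it is $\min\{n\gamma,\sqrt\gamma\}$, up to a factor subpolynomial in $1/\gamma$. With no bound on $n$, the worst-case perturbation per coordinate has order $\min\{1,\sqrt{d\gamma}\}$ in every dimension, and a single Markov kernel attains this order.

\medskip
\noindent\textbf{Keywords:} almost stochastic dominance, optimal transport, robustness, stochastic monotonicity, error bound
\end{abstract}

\section{Introduction}

A law $\nu$ on $\R^d$ dominates a law $\mu$ in the first order, written $\mu\le_{st}\nu$, if every bounded increasing utility function has at least as large an expectation under $\nu$ as under $\mu$. Equivalently, the two laws have a coupling $(X,Y)$ with $X\le Y$; see \cite{strassen} and \cite{kamae}. An arbitrarily small error in either law can destroy this relation. Almost stochastic dominance, introduced on the line by \cite{leshno}, tolerates small violations. In the multivariate form of \cite{mstw}, the relation $\mu\le_\gamma\nu$ involves only utility functions whose partial derivatives lie in $[\gamma,1]$.

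\cite{mw} and, independently, \cite{light} found the smallest admissible $\gamma$. Put
\[
c(\x,\y):=\sum_{i=1}^d(x_i-y_i)_+,\qquad g(\x):=\sum_{i=1}^dx_i,
\]
and let $\OT$ and $W$ be the optimal transport costs for $c$ and for the $\ell_1$-distance. If $\int g\,d\mu\le\int g\,d\nu$, the smallest parameter is
\[
\gamma^*(\mu,\nu)=\frac{\OT(\mu,\nu)}{\int g\,d(\nu-\mu)+\OT(\mu,\nu)}=\frac{\OT(\mu,\nu)}{\OT(\nu,\mu)},
\]
with $0/0=0$. \citet[Theorem 3.5]{mw} also prove a robustness result. Applied to an exact dominance $\mu\le_{st}\nu'$ with $\delta:=\int g\,d(\nu'-\mu)>0$, it says that $W(\nu,\nu')\le\varepsilon\le\delta$ implies $\gamma^*(\mu,\nu)\le\varepsilon/\delta$.

For two laws this statement has an exact converse. Given distinct laws $\mu\le_\gamma\nu$, take a coupling $(X,Y)$ that is optimal for $c$ and let $\nu'=\Law(X\vee Y)$. We may then take $\varepsilon=\OT(\mu,\nu)$, we have $\delta=\OT(\nu,\mu)$, and the bound is an equality. Thus every almost dominance is a perturbed exact dominance, and $\gamma^*$ is the relative size of the perturbation. Together with the triangle inequality for $\OT$, the same construction gives
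\begin{equation}\label{eq:pair}
\min\{W(\mu,\mu')+W(\nu,\nu'):\mu'\le_{st}\nu'\}=\OT(\mu,\nu).
\end{equation}

A central point of \cite{mw} is that $\le_\gamma$ is transitive, unlike some other criteria based on transport, so that it can rank many alternatives at once. We ask how far their robustness theorem can be reversed in that setting. Is a whole ranking by $\le_\gamma$ a small perturbation of a ranking by $\le_{st}$? Each law may now be changed only once, and the change has to serve all comparisons in which that law takes part.

We give matching upper and lower bounds, and they separate the line from the plane. Suppose that all required comparisons among $n$ laws hold exactly, except for one with transport cost $\varepsilon$. On the line the family is at distance $\varepsilon$ from an exactly ordered one. In dimension $d\ge2$ the worst case has order $3^{n/6}\varepsilon$, and Theorem~\ref{thm:poset} finds the exact factor for every finite partial order. On the unit cube in fixed dimension, the perturbation required of each law saturates at order $\sqrt\gamma$. About $3\log_3(1/\gamma)$ laws suffice to reach this level in the plane, while the line needs at least of order $\gamma^{-1/2}$ laws.

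The closest earlier results on distances to stochastic dominance concern two laws. \cite{delbarrio} compute the quadratic Wasserstein distance of a univariate pair from the ordered pairs. \cite{kimruan} and \cite{dentcheva} study projections of one law onto the set of laws dominating a benchmark. Ordered families arise in dose--response studies \citep{davidov} and in isotonic distributional regression \citep{henzi}, but we know of no earlier sharp bound for their distance in terms of pairwise violations. Our planar examples build on a phenomenon studied by \cite{fill}: laws that are ordered in pairs need not have one joint monotone coupling. The new step is to make this failure multiply a perturbation at every branching of the order, in two dimensions and for every possible way of modifying the laws.

\subsection{Structure}

Section~\ref{sec:prelim} collects facts on transport costs and finite orders. The results are stated in Section~\ref{sec:results} and illustrated in Section~\ref{sec:examples}. The main proofs are in Section~\ref{sec:proofs}.

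\subsection{Notation}

All laws are Borel probability measures on $\R^d$ with finite first moment. Inequalities and maxima of vectors are taken by coordinates, and $\one=(1,\dots,1)$. Increasing means nondecreasing. Lipschitz constants refer to the $\ell_1$-norm, so that $|\int f\,d(\mu-\nu)|\le L\,W(\mu,\nu)$ for $L$-Lipschitz $f$. We write $\bar\mu$ for the image of $\mu$ under $\x\mapsto-\x$. This reflection preserves $W$ and reverses $\le_{st}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Transport costs and almost stochastic dominance}

We use the existence of optimal couplings and the gluing lemma freely; see \cite{villani}. The cost $\OT$ satisfies the triangle inequality and $\OT\le W$. Moreover, $\OT(\mu,\nu)=0$ exactly when $\mu\le_{st}\nu$, and $\le_\gamma$ is a partial order on laws for $\gamma<1$; see \cite{mw}.

Since $c(\y,\x)-c(\x,\y)=g(\y)-g(\x)$, every coupling of $\mu$ and $\nu$ satisfies
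\[
\E[c(X,Y)]-\gamma\,\E[c(Y,X)]=(1-\gamma)\,\E[c(X,Y)]-\gamma\int g\,d(\nu-\mu).
\]
The formula for $\gamma^*$ therefore takes the following form, which is the one used by \cite{light}:
\begin{equation}\label{eq:coupling}
\mu\le_\gamma\nu\quad\Longleftrightarrow\quad \E[c(X,Y)]\le\gamma\,\E[c(Y,X)]\ \text{ for some }X\sim\mu,\ Y\sim\nu.
\end{equation}

\subsection{Finite orders and saturated chains}

Let $(P,\preceq)$ be a finite partially ordered set, or poset. We write $u\lessdot v$, and call $(u,v)$ a \emph{cover}, if $u\prec v$ and no element lies strictly between them. Let $N(i,j)$ be the number of \emph{saturated chains} $i=i_0\lessdot\dots\lessdot i_k=j$. Thus $N(i,i)=1$, and $N(i,j)=0$ unless $i\preceq j$.

\begin{definition}
The \emph{weight} of a cover $(u,v)$ is
\[
\kappa(u,v):=\min\Big\{\sum_{j\in P}N(j,u),\ \sum_{j\in P}N(v,j)\Big\}.
\]
\end{definition}

The next lemma rests on a special case of the bound of \cite{moon} for maximal cliques. We include the argument.

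\begin{lemma}\label{lem:count}
If $|P|=n$, then $\kappa(u,v)\le3\cdot3^{n/6}$ for every cover, and $\sum_{u\lessdot v}\kappa(u,v)\le220\cdot3^{n/6}$.
\end{lemma}

\begin{proof}
We first show $N(i,j)\le3^{(s-1)/3}$ for $i\preceq j$, where $s$ is the size of the order interval $[i,j]$. This is clear for $s=1$. Otherwise, suppose that $r$ elements $k$ satisfy $i\lessdot k\preceq j$. They are pairwise incomparable, so each $[k,j]$ has at most $s-r$ elements. By induction $N(i,j)\le r3^{(s-r-1)/3}$, and $r\le3^{r/3}$ for every positive integer $r$.

Now label $P$ by $1,\dots,n$ along a linear extension. Then $N(i,j)\le3^{(j-i)/3}$. Summing a geometric series gives $\kappa(u,v)\le3\cdot3^{m/3}$, where $m=\min\{u,n+1-v\}\le n/2$. At most $2(n+1-2m)$ pairs $u<v$ have a given value of $m$. The sum of the weights is thus at most $6\cdot3^{n/6}\sum_{l\ge0}(l+1)3^{-l/6}\le220\cdot3^{n/6}$.
\end{proof}

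\section{The distance of a ranking from stochastic dominance}\label{sec:results}

\begin{definition}
A family of laws $(\nu_j)_{j\in P}$ is \emph{monotone} if $\nu_i\le_{st}\nu_j$ whenever $i\preceq j$. For any family $\bmu=(\mu_j)_{j\in P}$ we set
\[
\dist(\bmu):=\inf\Big\{\sum_{j\in P}W(\mu_j,\nu_j):(\nu_j)_{j\in P}\text{ is monotone}\Big\}.
\]
\end{definition}

\subsection{Main results}

Our first theorem extends \eqref{eq:pair} to every finite poset, with the best possible coefficients when $d\ge2$.

\begin{theorem}\label{thm:poset}
Let $P$ be a finite poset.
\begin{enumerate}[label=(\roman*)]
\item For every $d\ge1$ and every family $\bmu$ of laws on $\R^d$,
\[
\dist(\bmu)\le\sum_{u\lessdot v}\kappa(u,v)\,\OT(\mu_u,\mu_v).
\]
\item Let $d\ge2$, let $(u,v)$ be a cover and let $\gamma,\theta\in(0,1)$. There is a family $\bmu$ of finitely supported laws on $\R^d$ such that $\mu_u\le_\gamma\mu_v$, all other pairs $i\prec j$ satisfy $\mu_i\le_{st}\mu_j$, and
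\[
\dist(\bmu)\ge\theta\,\kappa(u,v)\,\OT(\mu_u,\mu_v)>0.
\]
\end{enumerate}
\end{theorem}

In (ii) all other comparable pairs are exactly ordered, whether or not they are covers. Hence no coefficient in (i) can be lowered, even if all the other pairwise costs are given arbitrarily large coefficients. On the line, those other pairs do help.

\begin{prop}\label{prop:line}
For every family $(\mu_j)_{j\in P}$ of laws on $\R$ there is a monotone family with $W(\mu_j,\nu_j)\le\sum_{i\prec j}\OT(\mu_i,\mu_j)$ for all $j$.
\end{prop}

\begin{proof}
Let $Q_j$ be the quantile function of $\mu_j$, and give $\nu_j$ the quantile function $\max_{i\preceq j}Q_i$. It exceeds $Q_j$ by at most $\sum_{i\prec j}(Q_i-Q_j)_+$. Finally, $\int_0^1(Q_i-Q_j)_+=\OT(\mu_i,\mu_j)$, because the quantile coupling is optimal for convex costs.
\end{proof}

\begin{corollary}\label{cor:single}
For $n\ge2$, let $K_d(n)$ be the supremum of $\dist(\bmu)/\OT(\mu_u,\mu_v)$ over posets with $n$ elements and families on $\R^d$ in which exactly one pair $u\prec v$ violates $\le_{st}$. Then
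\[
K_1(n)=1,\qquad\text{and}\qquad \tfrac14\,3^{n/6}\le K_d(n)\le3\cdot3^{n/6}\quad\text{for }d\ge2.
\]
\end{corollary}

\begin{proof}
The case $d=1$ follows from \eqref{eq:pair} and Proposition~\ref{prop:line}. By transitivity of $\le_{st}$, the violated pair is a cover. For $d\ge2$, Theorem~\ref{thm:poset} thus identifies $K_d(n)$ with the largest possible weight, and Lemma~\ref{lem:count} gives the upper bound. For the lower bound, take layers of sizes $3,\dots,3,1,1,3,\dots,3$, with $h=\lfloor(n-2)/6\rfloor$ triples on either side. Let each layer lie entirely below the next, and add isolated elements to reach size $n$. The middle cover has weight at least $3^h\ge\frac143^{n/6}$.
\end{proof}

\subsection{Almost stochastic dominance on the unit cube}

We now let $\le_\gamma$ itself choose the order, and fix the scale by working on $[0,1]^d$.

\begin{definition}
Let $0<\gamma<1$. A \emph{$\gamma$-repair} of laws $\mu_1,\dots,\mu_n$ consists of laws $\nu_1,\dots,\nu_n$ on $\R^d$ such that $\mu_i\le_\gamma\mu_j$ implies $\nu_i\le_{st}\nu_j$. We write
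\[
R_d(n,\gamma):=\sup_{\mu_1,\dots,\mu_n}\ \inf_{\nu_1,\dots,\nu_n}\ \max_{j}\ \frac1d\,W(\mu_j,\nu_j),
\]
where the supremum is over laws on $[0,1]^d$ and the infimum is over their $\gamma$-repairs.
\end{definition}

The quantity $R_d(n,\gamma)$ is increasing in $n$ and in $\gamma$. The next theorem determines its order in both parameters for each fixed $d\ge2$.

\begin{theorem}\label{thm:cube}
There is an absolute constant $C$ such that, for all $d\ge2$, $n\ge2$ and $0<\gamma<1$,
\[
C^{-1}\min\{3^{n/6}\gamma,\sqrt\gamma\}\ \le\ R_d(n,\gamma)\ \le\ C\min\{3^{n/6}\gamma,\sqrt{d\gamma}\}.
\]
\end{theorem}

When the number of laws is unrestricted, we also obtain the dependence on the dimension.

\begin{theorem}\label{thm:kernel}
For all $d\ge1$ and $0<\gamma<1$,
\[
\tfrac1{72}\min\{1,\sqrt{d\gamma}\}\ \le\ \sup_nR_d(n,\gamma)\ \le\ \tfrac52\min\{1,\sqrt{d\gamma}\}.
\]
Moreover, there is a Markov kernel $T$, depending only on $d$ and $\gamma$, such that all laws $\mu,\nu$ on $[0,1]^d$ satisfy
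\[
\mu\le_\gamma\nu\ \Longrightarrow\ \mu T\le_{st}\nu T,\qquad\text{and}\qquad\frac1dW(\mu,\mu T)\le\tfrac52\min\{1,\sqrt{d\gamma}\}.
\]
\end{theorem}

The lower bound applies to every rule that makes $\le_\gamma$ exact, including nonlinear rules that see the whole family. The kernel may be compared with the theorem of \cite{pomatto}, in which independent noise, chosen for a given univariate pair and possibly large, turns a strict inequality of means into dominance.

On the line the transition to $\sqrt\gamma$ is much slower.

\begin{theorem}\label{thm:interval}
There is an absolute constant $C$ such that, for all $n\ge2$ and $0<\gamma<1$,
\[
C^{-1}e^{-C\sqrt{\log(1/\gamma)}}\min\{n\gamma,\sqrt\gamma\}\ \le\ R_1(n,\gamma)\ \le\ \tfrac52\min\{n\gamma,\sqrt\gamma\}.
\]
If $2\le n\le\gamma^{-1/4}$, then $R_1(n,\gamma)\ge n\gamma/24$.
\end{theorem}

Two finer questions are left open. We do not determine the dependence on $d$ in Theorem~\ref{thm:cube} for finite $n$ with $3^{n/6}>\gamma^{-1/2}$, nor the subpolynomial factor in Theorem~\ref{thm:interval}.

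\section{Examples}\label{sec:examples}

\begin{example}[One atom pushes two]
Let $1\prec2\prec4$ and $1\prec3\prec4$, and let $\mu_1,\dots,\mu_4$ be uniform on
\[
\{(0,0),(-1,0)\},\quad\{(0,1),(-1,2)\},\quad\{(0,2),(-1,1)\},\quad\{(0,1),(0,2)\}.
\]
Each cover has exactly one monotone coupling. The route through $\mu_2$ carries $(0,0)$ to $(0,1)$, and the route through $\mu_3$ carries it to $(0,2)$. As in the examples of \cite{fill}, there is no joint monotone coupling. If $(0,0)$ moves slightly to the right and these couplings are to remain monotone, both atoms of $\mu_4$ have to follow.
\end{example}

A repair is free to split atoms and to change the couplings. The lower bounds require an estimate of how little this freedom helps, which is Lemma~\ref{lem:amplify} below.

\begin{example}[One and two ordered covariates]
For the chain $1\prec\dots\prec n$ we have $\kappa(i,i+1)=\min\{i,n-i\}$. Consider instead the grid $\{0,\dots,2m+1\}\times\{0,\dots,2m\}$, which might index the doses of two treatments. Counting lattice paths gives
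\[
\kappa\big((m,m),(m+1,m)\big)=\sum_{i,j=0}^m\binom{i+j}{i}=\binom{2m+2}{m+1}-1.
\]
Suppose that only this central comparison fails in a $20\times19$ design. The sharp factor between the distance to monotonicity and the violation is $1$ for a scalar response, and $184\,755$ for a bivariate one.
\end{example}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:poset}(i)}

Fix a cover $(u,v)$ and put $\varepsilon=\OT(\mu_u,\mu_v)$. We construct laws $\mu_j'\ge_{st}\mu_j$ with
\begin{equation}\label{eq:step}
\begin{gathered}
\mu_u'\le_{st}\mu_v',\qquad W(\mu_j,\mu_j')\le N(v,j)\,\varepsilon\quad\text{for all }j,\\
\OT(\mu_i',\mu_j')\le\OT(\mu_i,\mu_j)\quad\text{for all }i\lessdot j.
\end{gathered}
\end{equation}
Set $\mu_j'=\mu_j$ unless $j\succeq v$. Let $\mu_v'=\Law(X_u\vee X_v)$, where $(X_u,X_v)$ is optimal for $\OT(\mu_u,\mu_v)$. Treat the elements $j\succ v$ along a linear extension. For such a $j$, the gluing lemma provides $X_j\sim\mu_j$ and, for each $i\lessdot j$, random vectors $X_i\sim\mu_i$ and $X_i'\sim\mu_i'$ such that $(X_i,X_j)$ is optimal for $c$ and $X_i\le X_i'$. Let $\mu_j'$ be the law of
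\[
X_j':=X_j+\sum_{i\lessdot j}(X_i'-X_i).
\]
Then $X_j'\ge X_j$ and $X_i'-X_j'\le X_i-X_j$. This proves the last assertion of \eqref{eq:step} when $j\succ v$. For any other cover we have $\mu_i'=\mu_i$ and $\mu_j\le_{st}\mu_j'$, and the assertion follows from the triangle inequality.

The numbers $e_j=\int g\,d(\mu_j'-\mu_j)$ vanish unless $j\succeq v$. They satisfy $e_v=\varepsilon$ and $e_j=\sum_{i\lessdot j}e_i$ for $j\succ v$, so $e_j=N(v,j)\varepsilon$. A monotone coupling gives $W(\mu_j,\mu_j')\le e_j$, which proves \eqref{eq:step}.

Reflecting the laws and reversing $P$ gives a second construction, with $N(j,u)$ in place of $N(v,j)$. The cheaper of the two removes the violation at $(u,v)$ at total cost at most $\kappa(u,v)\varepsilon$, without increasing the violation at any cover. We do this for each cover in turn. The final family is monotone, and the triangle inequality for $W$ gives the bound. \qed

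\subsection{Proof of Theorem \ref{thm:poset}(ii)}\label{sec:sharp}

We work in the plane, write its points as $(x,y)$, and call $y$ the \emph{height}. For $a<b$, let $\rho_{a,b}$ be the continuous function that is $0$ on $(-\infty,a]$, is $1$ on $[b,\infty)$, and is affine in between. Fix $0<\eta\le1/4$ and put $\phi=\rho_{-\eta,\eta}$, always applied to the coordinate $x$.

Call a law \emph{standard} if it has finite support in
\[
\{(1,1)\}\ \cup\ \big(\{-\eta\}\times[0,1]\big)\ \cup\ \big([-1,-\tfrac12]\times[0,1]\big).
\]
Its atoms on the line $x=-\eta$ are called \emph{active}. A standard law satisfies $\int\phi\,d\mu=\mu\{(1,1)\}$. For any two laws put
\[
F(\mu,\nu):=\int\phi\,d(\nu-\mu).
\]
This measures the mass moved across the strip $|x|\le\eta$. Since $\phi$ is $(2\eta)^{-1}$-Lipschitz and $\phi(-x)=1-\phi(x)$,
\begin{equation}\label{eq:F}
2\eta\,|F(\mu,\nu)|\le W(\mu,\nu),\qquad F(\bar\mu,\bar\nu)=-F(\mu,\nu).
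\end{equation}
The following lemma gives conditions under which these masses add up. Its error term does not depend on $\eta$.

\begin{lemma}\label{lem:amplify}
Let $\mu_0,\mu_1,\dots,\mu_m$ be standard. Let $[a_k,b_k]$, $1\le k\le K$, be intervals with colours $r(k)\in\{1,\dots,m\}$. Let $\ell>0$ satisfy $b_k+\ell\le a_{k+1}$ for $k<K$ and $b_K+\ell\le1$. For some $\frac12\le\xi<\xi'$, put $\psi=\rho_{-\xi',-\xi}$, and put $\chi_k=\rho_{b_k,b_k+\ell}$. Assume that
\begin{enumerate}[label=(\alph*)]
\item for $1\le r\le m$, the height of each active atom of $\mu_r$ lies in an interval of colour $r$;
\item $\int\psi(x)\chi_k(y)\,d\mu_{r(k)}=\int\psi(x)\chi_k(y)\,d\mu_0$ for $1\le k\le K$.
\end{enumerate}
If $\nu_r\le_{st}\nu_0$ and $W(\mu_r,\nu_r)\le D$ for $0\le r\le m$, then
\[
F(\mu_0,\nu_0)\ge\sum_{r=1}^mF(\mu_r,\nu_r)-(3m+1)LD,\qquad L:=\max\Big\{4,\frac1\ell,\frac K{\xi'-\xi}\Big\}.
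\]
\end{lemma}

\begin{proof}
Set $\chi_0=1$. Then $\chi_{k-1}-\chi_k$ is nonnegative and equals $1$ on $[a_k,b_k]$. Also $\psi\ge\phi$. Define
\begin{align*}
f_k(x,y)&:=\phi(x)\big(\chi_{k-1}(y)-\chi_k(y)\big)+\psi(x)\chi_k(y)\\
&\phantom{:}=\phi(x)\chi_{k-1}(y)+\big(\psi(x)-\phi(x)\big)\chi_k(y).
\end{align*}
The first expression is increasing in $x$, and the second is increasing in $y$. Hence
\begin{equation}\label{eq:fk}
\int f_k\,d\nu_{r(k)}\le\int f_k\,d\nu_0.
\end{equation}
For $1\le r\le m$ put
\[
\Pi_r(y):=\sum_{k:\,r(k)=r}\big(\chi_{k-1}(y)-\chi_k(y)\big),\qquad G_r(x,y):=\psi(x)\sum_{k:\,r(k)=r}\chi_k(y).
\]
We have $0\le\Pi_r\le1$ and $\sum_r\Pi_r=1-\chi_K$. The functions $\chi_k$ vary on disjoint open intervals, so $\Pi_r$ is $\ell^{-1}$-Lipschitz and $G_r$ is $L$-Lipschitz. By (b), $\int G_r\,d(\nu_0-\nu_r)\le2LD$. Summing \eqref{eq:fk} therefore yields
\begin{equation}\label{eq:sum}
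\sum_{r=1}^m\int\phi\,\Pi_r\,d\nu_r\le\int\phi\,(1-\chi_K)\,d\nu_0+2mLD.
\end{equation}
Next use $\rho_{1/4,1/2}\le\phi\le\rho_{-1/2,-1/4}$. The two middle integrands below are $L$-Lipschitz, so (a) and $\chi_K(1)=1$ give
\begin{align*}
\int\phi\,(1-\Pi_r)\,d\nu_r&\le\int\rho_{-1/2,-1/4}(x)\,(1-\Pi_r(y))\,d\nu_r\le\mu_r\{(1,1)\}+LD,\\
\int\phi\,\chi_K\,d\nu_0&\ge\int\rho_{1/4,1/2}(x)\,\chi_K(y)\,d\nu_0\ge\mu_0\{(1,1)\}-LD.
\end{align*}
Thus the $r$th term on the left of \eqref{eq:sum} is at least $F(\mu_r,\nu_r)-LD$, and the integral on the right is at most $F(\mu_0,\nu_0)+LD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poset}(ii)]
It suffices to treat $d=2$. For larger $d$ we append zero coordinates, noting that projection to the first two coordinates preserves $\le_{st}$ and does not increase $W$.

\smallskip
\emph{Step 1: point configurations above $v$.}
Label $U=\{j:j\succeq v\}$ by $1,\dots,s$ along a linear extension, so that $v$ has label $1$. Put $\xi_j=\frac12+\frac{j-1}{2s}$ for $1\le j\le s+1$, and $A_j=\{i\in U:i\lessdot j\}$. In stages $j=1,\dots,s$ we define finite sums of unit point masses $M_k^j$, $k\le j$.

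Start with $M_1^1=\delta_{(-\eta,0)}$. For $j\ge2$, let $\tau_j(x,y)=(x,y+2^{-j})$ and $\pi_j(x,y)=(-\xi_j,y)$ act on measures by push-forward, and set
\begin{align*}
M_j^j&:=\tau_j\sum_{i\in A_j}M_i^{j-1},\\
H_i^j&:=\pi_j\sum_{i'\in A_j\setminus\{i\}}M_{i'}^{j-1}&&(i\in A_j),\\
M_k^j&:=M_k^{j-1}+\sum_{i\in A_j,\ i\preceq k}H_i^j&&(k<j).
\end{align*}
The elements of $A_j$ are pairwise incomparable, so
\begin{equation}\label{eq:own}
M_i^j=M_i^{j-1}+H_i^j\qquad(i\in A_j).
\end{equation}
If $1\in A_j$, then $A_j=\{1\}$. Hence $M_1^s=\delta_{(-\eta,0)}$.

By induction, all atoms at stage $j$ have first coordinate in $\{-\eta,-\xi_2,\dots,-\xi_j\}$, and their heights are multiples of $2^{-j}$ in $[0,\frac12)$. The active atoms of $M_k^j$ are those of $M_k^k$. Their heights are odd multiples of $2^{-k}$ if $k\ge2$, and $0$ if $k=1$. In particular, different indices $k$ have disjoint sets of active heights.

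Write $M\trianglelefteq M'$ if there is an injection from the atoms of $M$ to those of $M'$, counted with multiplicity, that sends each point to a larger or equal one. We claim that $M_k^j\trianglelefteq M_{k'}^j$ whenever $k\prec k'$ and $k'\le j$. For $k'<j$ this follows by induction on $j$, because everything added to $M_k^{j-1}$ is also added to $M_{k'}^{j-1}$. For $k\in A_j$ and $k'=j$ it follows from \eqref{eq:own}, because $\pi_j$ moves the existing atoms left and $\tau_j$ moves them up. The remaining cases follow by transitivity.

\smallskip
\emph{Step 2: laws above $v$.}
Choose $p>0$, independent of $\eta$, with $p(1+M_j^s(\R^2))\le\frac12$ for all $j$. Put $q=(1-p)/2$. Let $z_1=(-\frac12,1)$ and $z_j=(1,1)$ for $j\ge2$, and define
\[
\mu_j:=q\,\delta_{(1,1)}+p\,\delta_{z_j}+p\,M_j^s+\big(1-q-p-pM_j^s(\R^2)\big)\delta_{(-1,0)}.
\]
These laws are standard. They form a monotone family on $U$ by Step 1, since $z_1\le(1,1)$ and $(-1,0)$ lies below all their atoms.

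For $j\ge2$ we check the assumptions of Lemma~\ref{lem:amplify}, with $\mu_j$ as the upper law and $(\mu_i)_{i\in A_j}$ as the lower laws. List the active heights of the lower laws as $a_1<\dots<a_K$. Colour each by the unique law to which it belongs. Take
\[
b_k=a_k+2^{-j},\qquad\ell=2^{-j},\qquad\xi=\xi_j,\qquad\xi'=\xi_{j+1}.
\]
The $a_k$ are multiples of $2^{1-j}$ below $\frac12$, so the spacing conditions and (a) hold. The function $\psi$ equals $1$ at $(1,1)$, at $z_1$ and on all atoms present at stage $j$. It vanishes at $(-1,0)$ and on all atoms added to these laws at later stages. Moreover, $\chi_k(y+2^{-j})=\chi_k(y)$ whenever $y$ is a multiple of $2^{1-j}$. By \eqref{eq:own}, both sides of (b) equal
\[
q+p+p\sum_{i\in A_j}\int\chi_k(y)\,dM_i^{j-1}.
\]
Apply the lemma successively for $j=2,\dots,s$, and use $N(v,j)=\sum_{i\in A_j}N(v,i)$. For every monotone family with $W(\mu_j,\nu_j)\le D$ on $U$ we obtain
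\begin{equation}\label{eq:up}
F(\mu_j,\nu_j)\ge N(v,j)\,F(\mu_v,\nu_v)-C_PD\qquad(j\succeq v),
\end{equation}
where $C_P$ depends only on $P$.

\smallskip
\emph{Step 3: the remaining laws.}
Carry out Steps 1 and 2 for $\{j:j\preceq u\}$ with its order reversed, taking $p$ small enough for both constructions. Reflect the resulting laws to define $\mu_j$ for $j\preceq u$. These laws form a monotone family, and
\[
\mu_v=q\,\delta_{(1,1)}+p\,\delta_{(-1/2,1)}+p\,\delta_{(-\eta,0)}+(q-p)\,\delta_{(-1,0)},\qquad\mu_u=\bar\mu_v.
\]
By \eqref{eq:F}, after enlarging $C_P$ if necessary, the counterpart of \eqref{eq:up} is
\begin{equation}\label{eq:down}
-F(\mu_j,\nu_j)\ge-N(j,u)\,F(\mu_u,\nu_u)-C_PD\qquad(j\preceq u).
\end{equation}

Let $\sigma^\pm=q\,\delta_{(-1,0)}+q\,\delta_{(1,0)}+p\,\delta_{(\pm1,0)}$. Considering the mass at $(1,1)$ shows that $\sigma^-\le_{st}\mu_j$ for $j\succeq v$, and $\sigma^+\le_{st}\mu_j$ for $j\succ v$. By reflection, $\mu_i\le_{st}\sigma^+$ for $i\preceq u$, and $\mu_i\le_{st}\sigma^-$ for $i\prec u$. Hence $\mu_i\le_{st}\mu_j$ whenever $i\preceq u$, $j\succeq v$ and $(i,j)\ne(u,v)$.

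For each index $k$ not yet treated, set $\mu_k=\sigma^+$ if $k\succ u$ and $\mu_k=\sigma^-$ otherwise. No $k$ satisfies $u\prec k\prec v$. The inequalities just listed, together with $\sigma^-\le_{st}\sigma^+$, therefore give all required comparisons involving these indices.

Finally, couple $X\sim\mu_u$ and $Y\sim\mu_v$ as follows. Send $(\eta,0)$ to $(-\eta,0)$. Send $(1,0)$ and $(\frac12,-1)$ to $(1,1)$. Send $(-1,-1)$ to the two remaining atoms of $\mu_v$. Then $\E[c(X,Y)]=2p\eta$, while the gain in height gives $\E[c(Y,X)]\ge2(q+p)\ge1$. By \eqref{eq:coupling}, $\mu_u\le_\gamma\mu_v$ for small $\eta$. Since $\int\phi\,d(\mu_u-\mu_v)=p>0$, we have
\[
0<\OT(\mu_u,\mu_v)\le2p\eta.
\]

\emph{Step 4: the distance.}
Let $(\nu_j)_{j\in P}$ be monotone and put $D=\sum_jW(\mu_j,\nu_j)$. Write $\alpha=F(\mu_v,\nu_v)$ and $\beta=-F(\mu_u,\nu_u)$. Then
\[
\alpha+\beta=p+\int\phi\,d(\nu_v-\nu_u)\ge p.
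\]
By \eqref{eq:F} and \eqref{eq:up}, $W(\mu_j,\nu_j)\ge2\eta(N(v,j)\alpha_+-C_PD)$ for $j\succeq v$; this is trivial if $\alpha\le0$. Likewise, \eqref{eq:down} gives $W(\mu_j,\nu_j)\ge2\eta(N(j,u)\beta_+-C_PD)$ for $j\preceq u$. The two index sets are disjoint, so summing gives $D\ge2\eta(\kappa(u,v)p-|P|C_PD)$. Therefore
\[
\dist(\bmu)\ge\frac{\kappa(u,v)\,\OT(\mu_u,\mu_v)}{1+2|P|C_P\,\eta},
\]
and it remains to take $\eta$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cube}}

\emph{Upper bound.}
The distinct laws among $\mu_1,\dots,\mu_n$ form a poset under $\le_\gamma$. Since $c\le d$ on the cube, \eqref{eq:coupling} gives $\OT(\mu_u,\mu_v)\le\gamma d$ for every cover. Theorem~\ref{thm:poset}(i) and Lemma~\ref{lem:count} yield $R_d(n,\gamma)\le220\cdot3^{n/6}\gamma$. The bound by $\frac52\sqrt{d\gamma}$ is part of Theorem~\ref{thm:kernel}, which is proved independently below.

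\smallskip
\emph{Lower bound.}
Here $\gamma$ is given, so we cannot let $\eta$ tend to zero. We use the layered poset from Corollary~\ref{cor:single} with a more economical configuration. The mass crossing the strip will triple at each layer, while the error in Lemma~\ref{lem:amplify} grows only by the factor $5/2$.

By monotonicity in $\gamma$ we may assume $\gamma\le1/4$. Let $h\ge0$ be the largest integer with $6h+2\le n$ and $3^h\le\gamma^{-1/2}$. Then
\begin{equation}\label{eq:h}
3^h\ge\tfrac14\min\{3^{n/6},\gamma^{-1/2}\}.
\end{equation}
Put
\[
p=\tfrac123^{-h},\quad q=\frac{1-p}2,\quad\eta=\frac\gamma{4p},\quad\ell_t=\tfrac12\big(\tfrac25\big)^t,\quad\xi_t=1-\tfrac12\big(\tfrac45\big)^t.
\]
We have $p\ge\sqrt\gamma/2\ge\gamma$, and so $\eta\le1/4$.

\smallskip
\emph{Step 1: coloured heights.}
For $t=0,\dots,h$ we construct finitely many real points, each with a mass and a colour in $\{1,2,3\}$. Points of different colours at level $t$ will be at least $\ell_t$ apart. Level $0$ consists of the point $0$, with mass $p$ and colour $1$.

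Given level $t$, list its points in increasing order and divide them into maximal runs of one colour, called blocks. Let $K_t$ be the number of blocks. Suppose that the $k$th block has smallest point $a_k$, largest point $e_k$ and total mass $w_k$. Give it three children at
\[
e_k,\qquad e_k+\ell_{t+1},\qquad b_k:=e_k+2\ell_{t+1},
\]
each of mass $w_k$. Colour them $1,2,3$ in this order if $k$ is odd, and $3,2,1$ if $k$ is even. The children form level $t+1$.

For $k<K_t$ we have
\begin{equation}\label{eq:spacing}
b_k+\ell_t/5=e_k+\ell_t\le a_{k+1}.
\end{equation}
The triples therefore appear in the order of their blocks. The last child of one block has the same colour as the first child of the next. Colour changes thus occur only within triples, across gaps of length $\ell_{t+1}$. This proves the separation property at level $t+1$. It also gives $K_{t+1}=2K_t+1$, so that $K_t<2^{t+1}$. The total mass of level $t$ is $3^tp$. Its largest point is $\frac23(1-(2/5)^t)$, whence $b_{K_t}+\ell_t/5\le\frac23$.

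\smallskip
\emph{Step 2: the laws.}
Let $\alpha_{t,r}$ be the measure formed by the points of colour $r$ at level $t$. For $(t,r)=(0,1)$, and for $1\le t\le h$ and $r\in\{1,2,3\}$, define the standard law
\[
\mu_{t,r}:=q\,\delta_{(1,1)}+\delta_{-\eta}\otimes\alpha_{t,r}+\delta_{-\xi_t}\otimes\sum_{r'\ne r}\alpha_{t,r'}+(1-q-3^tp)\,\delta_{(-1,0)}.
\]
Our family consists of these laws and their reflections, $6h+2$ laws in all.

We have $\mu_{t,r}\le_{st}\mu_{t+1,s}$ for all $r,s$. Indeed, leave the mass at $(1,1)$ in place and send each block to the active atom given by its child of colour $s$. The remaining mass starts at $(-1,0)$, which lies below every atom. The reflected laws satisfy the reversed relations.

To compare $X\sim\bar\mu_{0,1}$ with $Y\sim\mu_{0,1}$, use the coupling
\[
(-1,-1)\mapsto(-1,0),\qquad(\eta,0)\mapsto(-\eta,0),\qquad(1,0)\mapsto(1,1).
\]
It has $\E[c(X,Y)]=2p\eta=\gamma/2$ and $\E[c(Y,X)]=2q\ge1/2$. Hence $\bar\mu_{0,1}\le_\gamma\mu_{0,1}$.

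\smallskip
\emph{Step 3: the cost of a repair.}
Take a $\gamma$-repair that moves each law by at most $D$. Let $\nu_{t,r}$ replace $\mu_{t,r}$, and set $S_t=\sum_rF(\mu_{t,r},\nu_{t,r})$, the sum being over the laws of level $t$.

Apply Lemma~\ref{lem:amplify} to the laws of level $t$ and the upper law $\mu_{t+1,s}$. Use the intervals $[a_k,b_k]$ of Step 1, coloured like their blocks, and take $\ell=\ell_t/5$, $\xi=\xi_t$ and $\xi'=\xi_{t+1}$. The spacing conditions were checked in Step 1, and (a) holds by construction. The function $\psi$ equals $1$ on all blocks in $\mu_{t,r}$. In $\mu_{t+1,s}$ it equals $1$ on the child of colour $s$ of each block and vanishes on the other two. It also vanishes at $(-1,0)$. So both sides of (b) equal $q+\sum_{k'>k}w_{k'}$.

We have $1/\ell=10(5/2)^t$ and $K_t/(\xi_{t+1}-\xi_t)\le20(5/2)^t$, and there are at most three lower laws. Consequently
\[
F(\mu_{t+1,s},\nu_{t+1,s})\ge S_t-200\,(5/2)^tD.
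\]
Summing over $s$ gives $3^{-t-1}S_{t+1}\ge3^{-t}S_t-200(5/6)^tD$. By \eqref{eq:F}, $S_h\le3D/(2\eta)$. Using $\gamma\le4p^2$, we conclude that
\[
S_0\le3^{-h}S_h+1200D\le\Big(\frac{12p^2}\gamma+1200\Big)D\le4812\,\frac{p^2}\gamma\,D.
\]
Now reflect the replacements of the laws $\bar\mu_{t,r}$. The same argument applies to them and gives the same bound for the corresponding quantity $S_0'$. The repair orders the middle pair, and $\int\phi\,d(\bar\mu_{0,1}-\mu_{0,1})=p$. As in Step 4 of Section~\ref{sec:sharp}, this gives $S_0+S_0'\ge p$. Hence
\begin{equation}\label{eq:planar}
D\ge3^h\gamma/4812.
\end{equation}

\emph{Step 4: passage to the cube.}
Let $m=\lfloor d/2\rfloor$. Map $z\in[-1,1]^2$ to the vector $\iota(z)\in[0,1]^d$ formed by $m$ copies of $(z+(1,1))/2$, followed by a zero if $d$ is odd. This multiplies $c$ by $m/2$, so it preserves $\le_\gamma$. The map
\[
\Lambda(\x):=\frac2m\sum_{k=1}^m(x_{2k-1},x_{2k})-(1,1)
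\]
is increasing and $(2/m)$-Lipschitz, and $\Lambda\circ\iota$ is the identity. It sends any $\gamma$-repair of the embedded family to one of the planar family. Since $m/(2d)\ge1/6$, \eqref{eq:planar} gives $R_d(n,\gamma)\ge3^h\gamma/(6\cdot4812)$. Now use \eqref{eq:h}. \qed

\subsection{Proof of Theorem \ref{thm:kernel}}

A matching in a graph is \emph{induced} if every edge joining two of its vertices belongs to it. The use of induced matchings to obtain functions that are far from monotone, yet violate few comparisons, is due to \cite{fischer}. The next lemma adapts their idea to laws.

\begin{lemma}\label{lem:matching}
Let $m\ge1$ be an integer with $\gamma dm^2\le1$. Suppose that a bipartite graph has $n$ vertices and $e$ edges, and that its edges can be partitioned into at most $dm$ induced matchings. Then $R_d(n,\gamma)\ge\gamma e/(4n)$.
\end{lemma}

\begin{proof}
Let $A,B$ be the vertex classes. Label the matchings $M_{ik}$, where $1\le i\le d$ and $1\le k\le m$, allowing empty ones. For $v\in A$, let $\beta_v(i,k)$ be $1$ if $v$ is an endpoint of an edge of $M_{ik}$, and $0$ otherwise. For $v\in B$, interchange the values $0$ and $1$. Put $\eta=\gamma dm/2\le1/(2m)$, and let $\mathbf z_{v,k}$ have $i$th coordinate
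\[
\frac{k-1}{2m}+\eta\,\beta_v(i,k).
\]
Let $\mathbf t_v=\frac12\one$ for $v\in A$ and $\mathbf t_v=\one$ for $v\in B$, and define
\[
\mu_v:=\frac1{2m}\sum_{k=1}^m\delta_{\mathbf z_{v,k}}+\frac12\delta_{\mathbf t_v}.
\]
Consider an edge $uv$ with $u\in A$ and $v\in B$. Since the matchings are induced, $\beta_u(i,k)>\beta_v(i,k)$ holds exactly when $uv\in M_{ik}$. The coupling that pairs corresponding atoms therefore has $\E[c(X,Y)]=\eta/(2m)=\gamma d/4$ and $\E[c(Y,X)]\ge d/4$. Thus $\mu_u\le_\gamma\mu_v$.

Let $(\nu_v)$ be a $\gamma$-repair. Write $Q_{v,i}$ and $Q_{v,i}'$ for the quantile functions of the $i$th marginals of $\mu_v$ and $\nu_v$. Then $W(\mu_v,\nu_v)\ge\sum_i\int_0^1|Q_{v,i}-Q_{v,i}'|$. If $uv\in M_{ik}$, then on $I_k=(\frac{k-1}{2m},\frac k{2m})$ we have $Q_{u,i}-Q_{v,i}=\eta$ and $Q_{u,i}'\le Q_{v,i}'$. Hence
\[
\int_{I_k}|Q_{u,i}-Q_{u,i}'|+\int_{I_k}|Q_{v,i}-Q_{v,i}'|\ge\frac\eta{2m}=\frac{\gamma d}4.
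\]
Each triple $(v,i,k)$ occurs for at most one edge. Summing over the edges gives $\sum_vW(\mu_v,\nu_v)\ge\gamma de/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
\emph{Lower bound.}
Suppose first that $d\gamma\le1/4$. Put $m=\lfloor(d\gamma)^{-1/2}\rfloor\ge2$ and $k=\lfloor dm/2\rfloor$. Classify the edges of the hypercube $\{0,1\}^k$ by their direction and by the parity of the sum of the other coordinates. This gives at most $2k\le dm$ induced matchings. The ratio of edges to vertices is $k/2$. Since $k\ge dm/3$ and $m\ge\frac23(d\gamma)^{-1/2}$, Lemma~\ref{lem:matching} yields
\[
R_d(2^k,\gamma)\ge\gamma k/8\ge\sqrt{d\gamma}/36.
\]
For $d\gamma>1/4$, monotonicity in $\gamma$ gives $\sup_nR_d(n,\gamma)\ge1/72$.

\smallskip
\emph{The kernel.}
If $d\gamma\ge1$, send every point to $\mathbf0$. Otherwise put $s=\sqrt{d\gamma}$. We combine a small shift with a rare large jump; a similar balance appears in the privacy mechanism of \cite{geng}. With probability $1-s$, send $\x$ to $\x+sV\one$, where $V$ is uniform on $[0,1]$. With probability $sg(\x)/d$ send it to $2\cdot\one$, and with the remaining probability send it to $\mathbf0$. The expected $\ell_1$-displacement is at most $ds/2+2ds$, which gives the bound on $W(\mu,\mu T)$.

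Let $f$ be bounded, increasing and smooth, and put $\Delta=f(2\cdot\one)-f(\mathbf0)$. Then
\[
Tf(\x)=(1-s)\int_0^1f(\x+st\one)\,dt+sf(\mathbf0)+\frac{s\Delta}d\,g(\x).
\]
For $\x$ in the cube,
\[
0\le\int_0^1\partial_if(\x+st\one)\,dt\le\int_0^1\sum_{j=1}^d\partial_jf(\x+st\one)\,dt=\frac{f(\x+s\one)-f(\x)}s\le\frac\Delta s.
\]
As $s/d=\gamma/s$ and $(1-s)/s+s/d\le1/s$, all partial derivatives of $Tf$ lie in $[\gamma\Delta/s,\Delta/s]$ on the cube. Integration along a segment gives
\[
Tf(\x)-Tf(\y)\le\frac\Delta s\big(c(\x,\y)-\gamma\,c(\y,\x)\big)\qquad(\x,\y\in[0,1]^d).
\]
If $\mu\le_\gamma\nu$, we integrate this against a coupling as in \eqref{eq:coupling} and obtain $\int f\,d(\mu T)\le\int f\,d(\nu T)$. Bounded smooth increasing functions generate $\le_{st}$; see \cite{denuit}. Hence $\mu T\le_{st}\nu T$. Applying $T$ to each member of a family gives the upper bound on $R_d(n,\gamma)$.
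\end{proof}

\subsection{Proof of Theorem \ref{thm:interval}}

Proposition~\ref{prop:line} gives $R_1(n,\gamma)\le(n-1)\gamma$. Together with Theorem~\ref{thm:kernel}, this proves the upper bound.

If $2\le n\le\gamma^{-1/4}$, take the complete bipartite graph with $k=\lfloor n/2\rfloor$ vertices in each class, and regard each edge as a matching. Lemma~\ref{lem:matching} with $m=k^2$ gives $R_1(n,\gamma)\ge\gamma k/8\ge n\gamma/24$.

A single edge gives $R_1(2,\gamma)\ge\gamma/8$ for every $\gamma$, so for the general lower bound we may assume $n\ge5$. Put $m=\lfloor\min\{n/5,\gamma^{-1/2}\}\rfloor\ge1$. By \cite{behrend}, there is a set $S\subseteq\{1,\dots,m\}$ with no nontrivial three-term arithmetic progression and with $|S|\ge me^{-C\sqrt{\log m}}$, for an absolute constant $C$. We use the graph of \cite{ruzsa}. Its vertex classes are disjoint copies of $\{1,\dots,2m\}$ and $\{1,\dots,3m\}$, and its edges form the disjoint matchings
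\[
M_x=\{(x+s,x+2s):s\in S\},\qquad1\le x\le m.
\]
If $(x+s,x+2s')$ is an edge with $s,s'\in S$, then $2s'-s\in S$, which forces $s=s'$. So each $M_x$ is induced. There are $5m\le n$ vertices and $m|S|$ edges, and Lemma~\ref{lem:matching} gives $R_1(n,\gamma)\ge\gamma|S|/20$. The claim follows from $\frac1{10}\min\{n,\gamma^{-1/2}\}\le m\le\gamma^{-1/2}$. \qed

\end{document}
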